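# Randomized Approximation of Game-Theoretic Network Centrality at Every Node, Below the All-Pairs Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Michalak, Aadithya, Szczepański, Ravindran and Jennings studied five coalitional games whose Shapley values measure centrality in a network with $n$ nodes and $m$ edges. They solved two in linear time. Their algorithms for the two distance-based games take $O(nm+n^2\log n)$ time, and their $O(nm)$ approximation for the weighted threshold game has no error guarantee. For these three games we give randomized algorithms, in the real RAM model, that with high probability estimate the value of *every* node within a factor $1\pm\varepsilon$. For the distance-based games the expected time is $O(\varepsilon^{-2}(m+n\log n)\log^2 n)$, provided that the non-increasing decay function can be evaluated and inverted in constant time. For the threshold game, with positive weights and thresholds, it is $\tilde O(\varepsilon^{-4}(n+m)\sqrt{\Delta+1})$, where $\Delta$ is the maximum degree. Two reductions describe the obstacles to further progress. Exact values for the distance-based games in truly subquadratic time on sparse graphs would give a truly subquadratic algorithm for Orthogonal Vectors. A near-linear approximation for the threshold game would solve 3SUM on $N$ integers in $\tilde O(N^{5/3})$ time.

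## 1. Introduction

Whether a depot, a sensor or a well-connected person matters to a network depends on who else could do the same job. Classical centrality measures score each node in isolation and so miss this redundancy. *Game-theoretic centrality* first gives a value to every group of nodes. It then scores a node by its Shapley value, the amount that the node adds on average when the nodes arrive in random order.

Michalak et al. (2013) made this approach computationally feasible for five games $g_1,\dots,g_5$, each of which measures the sphere of influence of a coalition. They solved $g_1$ and $g_2$ exactly in linear time. The other three are played on weighted networks:

- In $g_3$, a coalition earns one unit for each node within a cutoff distance of it.
- In $g_4$, it earns $f(x)$ for each node at distance $x$, where $f$ is a non-increasing *decay function*. This game contains $g_3$ and is the game-theoretic counterpart of closeness centrality.
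- In $g_5$, it earns one unit for each member, and one for each other node whose edges to the coalition have total weight at least that node's threshold.

For all three games, their algorithms take at least quadratic time in the worst case, even on sparse networks. Sampling permutations does not help if every node is to be scored accurately. Consider $g_3$ with cutoff 2 on a star. Every Shapley value is 1, but each permutation awards everything to its first node. With fewer than $n$ permutations, some node therefore receives the estimate 0.

We call a vector an *$\varepsilon$-approximation* if each entry is within a factor $1\pm\varepsilon$ of the Shapley value of its node. Such a vector ranks correctly any two nodes whose values are not nearly equal, however peripheral they are. Table 1 lists the times in which we compute one.

| Game | Michalak et al. (2013) | This paper: $\varepsilon$-approximation with probability $\ge 1-1/n$ |
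|---|---|---|
| $g_3$, $g_4$ | $O(nm+n^2\log n)$, exact | $O(\varepsilon^{-2}(m+n\log n)\log^2 n)$ |
| $g_5$ | $O(nm)$, no error bound | $\tilde O(\varepsilon^{-4}(n+m)\sqrt{\Delta+1})$ |

*Table 1: Worst-case bounds. Ours are expected times under the assumptions of Section 3. The symbol $\tilde O$ hides powers of $\log(n/\varepsilon)$.*

Our contributions are the following.

- **Near-linear time for $g_3$ and $g_4$ (Theorem 1).** At the expected cost of $O(\log n)$ runs of Dijkstra's algorithm, we obtain unbiased estimates of all $n$ values, each with relative variance at most 3. The network may be directed. Every node may have its own decay function, as long as it can be evaluated and inverted in constant time.
- **A guarantee and a lower exponent for $g_5$ (Theorem 2).** For fixed $\varepsilon$, the worst-case time on connected networks falls from $O(nm)$ to $\tilde O(m\sqrt n)$, and the output is provably accurate.
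- **Conditional limits (Theorems 3 and 4).** Unless Orthogonal Vectors has a truly subquadratic algorithm, Theorem 1 cannot be made exact, and its dependence on $1/\varepsilon$ must be polynomial. A near-linear algorithm for $g_5$ would greatly improve the best known algorithm for 3SUM.

Section 2 reviews earlier work and Section 3 fixes the notation. The algorithms are developed in Section 4 and the reductions in Section 5. Section 6 lists open questions.

## 2. Related Literature

The exact methods of Michalak et al. have been extended to semivalues and to further centrality measures (Tarkowski, Szczepański, Michalak, Harrenstein, & Wooldridge, 2018). For the distance-based games, a search from every node remains the standard method, and a recent empirical study identifies it as the computational bottleneck (Dharmawan, Limanta, Liu, & Chin, 2026). The truly subcubic all-pairs shortest paths algorithm of Alman and Vassilevska Williams (2026) helps on dense graphs, but any method that lists all distances needs $n^2$ steps.

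A second line of work uses sampling. Castro, Gómez and Tejada (2009) sample permutations. Chen and Teng (2017) and Chen, Teng and Zhang (2018) sample reverse reachable sets to estimate Shapley centralities of diffusion processes, including distance-based ones. Their error is relative for the $k$ largest values and additive for the rest. On a connected network with fixed distances, each of their samples is a complete graph search.

The closest techniques to those of Section 4.1 come from graph sketching. Cohen (1997) introduced exponential labels, least-element lists and pruned Dijkstra searches to estimate the sizes of all balls, and we use all three. These tools estimate distance-decay sums with a common decay function in near-linear time (Cohen & Kaplan, 2007; Cohen, Delling, Pajor, & Werneck, 2014). For $g_3$ with a single cutoff, two successive applications of Cohen's estimator would already suffice. The new difficulty in $g_4$ is that each node contributes to the Shapley values along a curve of its own, determined by the growth of its balls. Buchnik and Cohen (2015) meet similar curves in reverse-rank influence, where they use one search per evaluated seed set. We treat all nodes together by sampling pairs of a centre and a radius. In doing so we skip dominated samples, an idea from consistent weighted sampling (Manasse, McSherry, & Talwar, 2010).

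Game $g_5$ is a sum of weighted voting games. Monte Carlo methods for such games have additive guarantees (Bachrach et al., 2010; Ushioda, Tanaka, & Matsui, 2021). Values in $g_5$ can be as small as $1/(\Delta+1)$, so plain sampling needs on the order of $\Delta$ passes over the network. Our square-root saving combines meet-in-the-middle (Horowitz & Sahni, 1974) with the principle of bidirectional estimation, in which a forward sample is stopped once its chance of success can be estimated from the other side (Lofgren, Banerjee, Goel, & Seshadhri, 2014; Banerjee & Lofgren, 2015). The bound of Banerjee and Lofgren concerns one random target of a sparse Markov chain and grows polynomially with the length of the walk. We need a worst-case bound for all players together, nearly linear in their number. Proposition 5 makes this possible.

## 3. Preliminaries and Notation

Let $G=(V,E)$ be a directed graph without loops or parallel edges, with $n\ge2$ nodes, $m$ edges and maximum indegree $\Delta$. An undirected edge is treated as two opposite edges. Each edge has a weight $W(v,u)>0$. When weights are lengths, $\operatorname{dist}(v,u)\in[0,\infty]$ is the distance from $v$ to $u$. We work in the real RAM model, where arithmetic, rounding, elementary functions and uniform random reals have unit cost. Throughout, $0<\varepsilon<1$.

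A game is a function $\nu:2^V\to\mathbb R$ with $\nu(\emptyset)=0$. Give the nodes independent arrival times $\tau_v$, uniform on $[0,1]$, and let $C_v=\{x:\tau_x<\tau_v\}$. The Shapley value (Shapley, 1953; Owen, 1972) is

$$SV(v)=\mathbb E\,[\nu(C_v\cup\{v\})-\nu(C_v)].$$

It is linear in $\nu$.

**The distance-based games.** Each node $u$ has a non-increasing function $f_u:[0,\infty]\to[0,1]$ with $f_u(0)=1$ and $f_u(\infty)=0$. For $C\ne\emptyset$,

$$\nu_4(C)=\sum_{u\in V}\max_{v\in C}f_u(\operatorname{dist}(v,u)).$$

Equal functions give the original $g_4$, scaled so that $f(0)=1$. Indicators of intervals $[0,d_{\rm cutoff}(u)]$ give $g_3$. For $0<t\le1$, the *ball* with centre $u$ and level $t$ is

$$B_u(t)=\{v: f_u(\operatorname{dist}(v,u))\ge t\}.$$

It always contains $u$.

By *inverting* $f_u$ we mean evaluating a finite, non-increasing function $r_u$ such that $B_u(t)=\{v:\operatorname{dist}(v,u)\le r_u(t)\}$. We assume that $f_u$ and $r_u$ can be evaluated in constant time. If $f_u$ is left-continuous and $L$ is the total edge length, one may take $r_u(t)=\max\{x\le L:f_u(x)\ge t\}$. The assumption thus holds for cutoffs and for $1/(1+x)$, $1/(1+x^2)$ and $e^{-x}$, which are all the functions tested by Michalak et al. With integer lengths, any $f_u$ can be inverted by binary search, at the price of a factor $O(\log(L+2))$ in the running time.

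**The threshold game.** Each node $u$ has a threshold $q_u>0$. Setting $W(v,u)=0$ for non-edges,

$$\nu_5(C)=\Big|\Big\{u: u\in C\ \text{ or }\ \sum_{v\in C}W(v,u)\ge q_u\Big\}\Big|.$$

## 4. Algorithms for Approximating Shapley Value-Based Centrality

### 4.1 Games 3 and 4: $\nu_4(C)=\sum_u f_u(\text{distance from }C\text{ to }u)$

We begin by rewriting the closed form of Michalak et al. as an integral over balls.

**Proposition 1.** *For every node $v$,*

$$SV(v)=\sum_{u\in V}\int_0^1\frac{\mathbf 1[v\in B_u(t)]}{|B_u(t)|}\,dt. \tag{1}$$

*Proof.* We have $\nu_4(C)=\sum_u\int_0^1\mathbf 1[C\cap B_u(t)\neq\emptyset]\,dt$. In the game $\mathbf 1[C\cap B\ne\emptyset]$, the only nonzero marginal contribution is made by the first member of $B$ to arrive. Each member is first with probability $1/|B|$. Linearity gives (1). $\square$

We estimate (1) in two stages. The first replaces each weight $1/|B_u(t)|$ by a random variable that is easy to compute. The second adds up these variables for all $v$ together.

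Give every node an independent exponential label $X_v$ of mean 1, and put

$$M_u(t)=\min_{x\in B_u(t)}X_x,\qquad Y(v)=\sum_u\int_0^1\mathbf 1[v\in B_u(t)]\,M_u(t)\,dt.$$

Given the labels, a *race* is a Poisson process that *activates* pairs $(u,t)$ at times $s>0$, with intensity $M_u(t)\,dt\,ds$ for each $u$. Let $T(v)$ be the first time that a pair with $v\in B_u(t)$ is activated. We run three independent races with the same labels and set

$$Z(v)=\frac{2}{T_1(v)+T_2(v)+T_3(v)}. \tag{2}$$

**Proposition 2.** *For every node, $\mathbb E Z(v)=SV(v)$ and $\operatorname{Var}Z(v)\le3\,SV(v)^2$.*

*Proof.* The variable $M_u(t)$ is exponential with rate $|B_u(t)|$. Its mean is $1/|B_u(t)|$ and its $L^2$ norm is $\sqrt2/|B_u(t)|$. By (1) and Minkowski's inequality, which requires no independence,

$$\mathbb EY(v)=SV(v),\qquad \mathbb E[Y(v)^2]\le2\,SV(v)^2.$$

Given the labels, $T(v)$ is exponential with rate $Y=Y(v)>0$. The denominator of (2) therefore has density $Y^3x^2e^{-Yx}/2$. Integrating gives $\mathbb E[Z(v)\mid X]=Y$ and $\mathbb E[Z(v)^2\mid X]=2Y^2$. Hence $Z(v)$ is unbiased and $\mathbb E[Z(v)^2]\le4\,SV(v)^2$. $\square$

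It remains to compute $Z$ without listing the balls. We use two standard facts, both present in the work of Cohen (1997).

*Pruned search.* Suppose that pairs $(u_j,r_j)$ are inserted one at a time and that we maintain the keys

$$\kappa(v)=\min_j\,(\operatorname{dist}(v,u_j)-r_j),$$

which are initially infinite. The keys always satisfy $\kappa(v)\le\operatorname{dist}(v,x)+\kappa(x)$. So if inserting $(u,r)$ lowers $\kappa(v)$, it lowers the key of every node on a shortest path from $v$ to $u$. We may thus run Dijkstra's algorithm backwards from $u$, entering only nodes whose keys strictly fall. With Fibonacci heaps an insertion costs $O(1)$, plus $O(\deg(v)+\log n)$ for each node $v$ whose key falls. Here $\deg(v)$ counts edges in both directions.

*Records.* In an exchangeable sequence, the $j$th term is strictly smaller than all earlier terms with probability at most $1/j$.

For the first stage, apply pruned search to the reversed graph, inserting the pairs $(v,0)$ in order of increasing label. Whenever $v$ lowers the key of $u$, append $(X_v,\operatorname{dist}(v,u))$ to a list kept at $u$. By the record bound, each list has expected length $O(\log n)$, and the expected total time is $O((m+n\log n)\log n)$.

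The node with the least label in $B_u(t)$ is on the list of $u$, because all earlier nodes are outside the ball and hence strictly farther from $u$. Thus $M_u(t)$ is the label of the first entry whose distance $x$ satisfies $f_u(x)\ge t$. The function

$$\Lambda_u(t)=\int_0^tM_u(y)\,dy$$

is therefore piecewise linear and strictly increasing. After one pass over the list, it can be evaluated and inverted in $O(\log n)$ time.

For the second stage, observe that an activation $(u,t)$ is useless if $u$ has already been activated at a level $t'\le t$, since then $r_u(t)\le r_u(t')$. Algorithm 1 generates only the remaining, *useful* activations. Let $t_u$ be the lowest level activated so far at $u$, initially 1. The next useful activation at $u$ comes after an exponential waiting time of rate $\Lambda_u(t_u)$. Its level has density proportional to $M_u$ on $(0,t_u)$.

```
Algorithm 1: One unbiased estimate of all Shapley values in Games 3 and 4

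draw the labels X_v; build the lists and the functions Λ_u
for a = 1, 2, 3:
    for each node u:
        κ(u) = ∞;  t_u = 1
        schedule u at an exponential time of rate Λ_u(1)
    while some T_a(v) is undefined:
        remove the earliest scheduled node u; let s be its time
        t_u = Λ_u^{-1}(ξ · Λ_u(t_u)), with ξ uniform on (0,1)
        insert (u, r_u(t_u)) by pruned search
        set T_a(v) = s for each v whose key is ≤ 0 for the first time
        schedule u at s + an exponential time of rate Λ_u(t_u)
return Z(v) = 2 / (T_1(v) + T_2(v) + T_3(v)) for all v
```

**Proposition 3.** *Algorithm 1 takes expected time $O((m+n\log n)\log n)$.*

*Proof.* Only the races remain to be analysed. Fix the labels, and number all activations of one race in time order, including the useless ones. The pairs $(u_j,t_j)$ are independent and identically distributed. Since $X_{\min}\le\Lambda_u(1)\le X_{\max}$, each node is the centre $u_j$ with probability at least

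$$\mu=\frac{X_{\min}}{nX_{\max}}\le\frac1n.$$

The race is over once every node has been a centre. It therefore reaches activation $j$ with probability at most $n(1-\mu)^{j-1}$.

Fix a node $v$. We apply the record bound twice.

- For the sequence $\operatorname{dist}(v,u_j)-r_{u_j}(t_j)$, it shows that activation $j$ lowers $\kappa(v)$ with probability at most $1/j$. Omitting useless activations changes no key.
- For the sequence equal to $t_j$ when $u_j=v$ and to $\infty$ otherwise, it shows that activation $j$ is useful and centred at $v$ with probability at most $1/j$.

The expected number of events of each kind during the race is thus at most

$$\sum_{j\ge1}\min\Big\{\frac1j,\ n(1-\mu)^{j-1}\Big\}\le2+\ln\Big\lceil\frac1\mu\ln\frac n\mu\Big\rceil=O\Big(\log\frac1\mu\Big).$$

Here we used the first term of the minimum up to $j=\lceil\mu^{-1}\ln(n/\mu)\rceil$ and the second beyond it.

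Now average over the labels. Jensen's inequality gives $\mathbb E\ln X_{\max}\le\ln n$. Since $nX_{\min}$ is exponential with mean 1, we have $\mathbb E\ln(1/X_{\min})=\ln n+O(1)$. Hence $\mathbb E\ln(1/\mu)=O(\log n)$.

A useful activation costs $O(\log n)$ apart from its search, and a fall of $\kappa(v)$ costs $O(\deg(v)+\log n)$. Summing over $v$ completes the proof. $\square$

**Theorem 1.** *Let the decay functions be non-increasing, and evaluable and invertible in constant time. On any weighted directed or undirected network, an $\varepsilon$-approximation for $g_3$ or $g_4$ can be computed, with probability at least $1-1/n$, in expected time*

$$O\big(\varepsilon^{-2}(m+n\log n)\log^2n\big).$$

*Proof.* Average $\lceil12/\varepsilon^2\rceil$ independent runs of Algorithm 1. By Proposition 2 and Chebyshev's inequality, the average at a given node is within a factor $1\pm\varepsilon$ with probability at least $3/4$. The median of $O(\log n)$ independent averages fails with probability at most $n^{-2}$. A union bound over the nodes and Proposition 3 finish the proof. $\square$

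The bound does not depend on the spread of the edge lengths or on the shape of the decay functions.

### 4.2 Game 5: $\nu_5(C)=$ number of nodes in $C$ or brought to their threshold by $C$

Put $D=\Delta+1\le n$. To each node $u$ we attach a *local game*. Its player set $P_u$ consists of $u$ and the in-neighbours of $u$. Player $u$ has weight $w_u=q_u$, and every other player $i$ has weight $w_i=W(i,u)$. Node $u$ is counted in $\nu_5(C)$ exactly when $C\cap P_u$ has weight at least $q_u$.

Player $i$ is *pivotal* in this game if the total weight of the earlier players lies in $I_i=[q_u-w_i,q_u)$. Let $\psi_u(i)$ be the probability of this event. A node is pivotal in its own game whenever it arrives first, so

$$SV(v)=\sum_{u:\,v\in P_u}\psi_u(v)\ \ge\ \frac1D. \tag{3}$$

Our task is to detect probabilities of order $1/D$ with only about $\sqrt D$ samples. We use the parameters

$$\eta=\frac{\varepsilon}{40},\qquad\gamma=\frac{\eta}{n^2},\qquad\ell=\ln\frac1\gamma,\qquad K=\Big\lceil\frac{42\,\ell^3}{\eta}\Big\rceil.$$

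Note that $\ell\ge2+\ln n$.

Fix a local game with $d=|P_u|$ players, and a player $i$. Let $\phi(p)$ be the probability that $i$ is pivotal given $\tau_i=p$, so that $\psi_u(i)=\int_0^1\phi(p)\,dp$.

**Proposition 4.** *For all $p$ we have $\phi(p)\le D\,\psi_u(i)$. If $0<\lambda\le p\le1-\lambda$, then $\phi(p)\le2\psi_u(i)\sqrt{D/\lambda}$.*

*Proof.* The case $d=1$ is trivial. Otherwise, let $c_s$ be the probability that $i$ is pivotal given that it has $s$ predecessors. Then

$$\psi_u(i)=\frac1d\sum_sc_s,\qquad \phi(p)=\sum_sc_s\Pr[\operatorname{Bin}(d-1,p)=s].$$

This gives the first bound. By Fourier inversion, every atom of a binomial law with variance $\sigma^2$ is at most $\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2x^2/\pi^2}dx\le1/\sigma$. Here $\sigma^2=(d-1)p(1-p)\ge d\lambda/4$, which gives the second bound. $\square$

The algorithm will reveal gradually which players precede $i$, and will stop when the conditional probability that $i$ is pivotal is large enough to be estimated cheaply. The danger is that this probability may leap far past the stopping level. The next proposition shows that such leaps account for only a small *fraction* of the event, even when the event is rare.

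**Proposition 5.** *Consider at most $n$ independent bits, each taking both values with probability at least $\lambda>0$, and an event $A$ determined by them. In each of a sequence of rounds, every hidden bit is revealed independently with probability $1/K$. Let $\phi_t$ be the conditional probability of $A$ after $t$ rounds. Call the process **abrupt** if $\phi_1>2\phi_0$, or if $\phi_{t+1}>(4/\lambda)\phi_t$ for some $t\ge1$. Then*

$$\Pr[A\text{ and abrupt}]\le\eta\Pr[A]+\gamma.$$

*Proof.* We may assume that $\Pr[A]\ge\gamma$. Carry out each round by going through the hidden bits in a fixed order, revealing each with probability $1/K$. Call the conditional probability of $A$ at any moment the *value*. Revealing one bit multiplies the value by at most $1/\lambda$.

*Claim.* Suppose that the value at some moment is $y\ge\gamma$. Conditionally on the history and on $A$, the probability that the value reaches $2y$ by the end of the current round is at most $6\ell/K$.

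We use the entropy argument behind Shearer's inequality (Chung, Graham, Frankl, & Shearer, 1986). Let $Q^0$ be the product law of the hidden bits, and let $Q$ be that law conditioned on $A$ and the history. Their relative entropy is $\mathrm{KL}(Q\|Q^0)=\ln(1/y)\le\ell$.

Assign each bit still to be considered in this round to one of $K$ classes, uniformly and independently. The first class $S$ is distributed as the set of bits about to be revealed. Since $Q^0$ is a product law and entropy is subadditive, the relative entropies of the $K$ marginals sum to at most $\mathrm{KL}(Q\|Q^0)$. By symmetry,

$$\mathbb E_S\,\mathrm{KL}(Q_S\|Q^0_S)\le\ell/K. \tag{4}$$

For fixed $S$, let $F$ be the event that the value reaches $2y$ while $S$ is being revealed. It depends only on the bits in $S$. Put $a=Q(F)$ and $b=Q^0(F)$. Stopping when the value first reaches $2y$ shows that $Q^0(A\cap F)\ge2yb$, that is, $a\ge2b$. If $a>0$, data processing and the inequality $x\ln(x/z)\ge x-z$ give

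$$\mathrm{KL}(Q_S\|Q^0_S)\ge a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\ge a\Big(\ln\frac ab-1+\frac ba\Big)\ge a\Big(\ln2-\frac12\Big)\ge\frac a6.$$

Averaging over $S$ and using (4) proves the claim.

Now condition on $A$. By the claim, $\phi_1>2\phi_0$ has probability at most $6\ell/K$.

Consider a later round that starts at $\phi_t\ge\gamma$ and ends above $(4/\lambda)\phi_t$. When the value first reaches $2\phi_t$, it is below $2\phi_t/\lambda$. It must therefore double again in the same round. Applying the claim twice bounds the probability of such a round by $(6\ell/K)^2$, given the history before it.

The number of rounds needed to reveal all bits is independent of $A$. It is a maximum of at most $n$ geometric variables with mean $K$, so its mean is at most $1+K(1+\ln n)\le K\ell$. Consequently,

$$\Pr[\text{abrupt and all }\phi_t\ge\gamma\mid A]\le\frac{6\ell}K+K\ell\cdot\frac{36\ell^2}{K^2}\le\eta.$$

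Finally, stopping at the first $t$ with $\phi_t<\gamma$ shows that $\Pr[A\text{ and some }\phi_t<\gamma]\le\gamma$. $\square$

We can now describe the estimator.

*Windows.* Let $\lambda_0$ be the largest power of two not exceeding $\eta/D$. Split the range of $\tau_i$ into the windows $(\lambda,2\lambda]$ for $\lambda=1/4,1/8,\dots,\lambda_0$, together with their mirror images under $p\mapsto1-p$. By Proposition 4, the two omitted end intervals carry at most $2\eta\,\psi_u(i)$.

A mirrored window is handled by reversing time and replacing $I_i$ with the interval $\{w(P_u)-w_i-y:y\in I_i\}$, where $w(P_u)$ is the total weight. This turns $\phi(p)$ into $\phi(1-p)$ and preserves the bounds of Proposition 4. It is therefore enough to describe one window $(\lambda,2\lambda]$ of one local game. For this window, put

$$\theta=\sqrt{\lambda/D},\qquad k=\big\lceil c\,\ell\,\eta^{-2}\sqrt{D/\lambda}\,\big\rceil,$$

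where $c\ge8$ is an absolute constant chosen below.

*Chains.* Assign the players independently and uniformly to $K$ groups. From each nonempty group $R_1$, grow a chain $R_1\subseteq R_2\subseteq\cdots$ by adding every outsider independently with probability $1/K$ at each step, until $P_u$ is reached. A player uses the chain of its own group. From that player's point of view, the others enter the chain exactly as the bits are revealed in Proposition 5.

*Rows.* Draw $k$ *trial rows* and $k$ *reference rows*, each an independent vector of arrival times for $P_u$. Take a trial row $\tau$ and a player $i$ with $\tau_i\in(\lambda,2\lambda]$. Let $\hat\phi_t$ be the fraction of reference rows $\tau'$ for which

$$\sum_{j\in R_t:\ \tau_j<\tau_i}w_j\ +\sum_{j\in P_u\setminus R_t:\ \tau'_j<\tau_i}w_j\ \in\ I_i. \tag{5}$$

Let $\phi_t$ be the probability of (5) for a fresh row $\tau'$. This is the conditional probability that $i$ is pivotal in $\tau$, given $\tau_i$ and the bits $\mathbf 1[\tau_j<\tau_i]$ for $j\in R_t\setminus\{i\}$.

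```
Algorithm 2: One estimate of all Shapley values in Game 5

Z(v) = 0 for all v
for each node u and each window, with fresh randomness:
    draw the chains, k trial rows and k reference rows
    for each trial row τ and each player i with τ_i in the window:
        find the first t ≥ 1 at which the fraction of reference
            rows satisfying (5) is at least θ, or R_t = P_u
        Z(i) += (that fraction) / k
return Z
```

**Proposition 6.** *For each node $v$, Algorithm 2 satisfies $|Z(v)-SV(v)|\le\varepsilon\,SV(v)$ with probability at least $3/4$.*

*Proof.* Write $SV=SV(v)$. We compare $Z(v)$ with an ideal estimator $Z^*$ built from the same random choices. The ideal estimator stops at the first $t\ge1$ with $\hat\phi_t\ge\theta$, or $\phi_t\ge2\theta$, or $R_t=P_u$. It then adds $\phi_t/k$ in place of $\hat\phi_t/k$. We call this $\phi_t$ the *score* of the trial row. The score is 0 if $\tau_v$ lies outside the window.

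*Step 1: $Z(v)$ is close to $Z^*$.* Given the chains and trial rows, each $k\hat\phi_t$ is binomial with mean $k\phi_t$. Chernoff's bound gives

$$\Pr\big[\,|\hat\phi_t-\phi_t|>\eta\max\{\phi_t,\theta/2\}\,\big]\le2e^{-\eta^2k\theta/6}\le2e^{-c\ell/6}.$$

The expected number of these quantities, over all games, windows, rows, players and chain positions, is at most $c\,e^{O(\ell)}$, with an absolute constant in the exponent. For sufficiently large $c$, none of the deviations occurs with probability at least $19/20$.

On that event, $\phi_t\ge2\theta$ implies $\hat\phi_t\ge\theta$, so the two estimators stop at the same positions. Moreover, $\hat\phi_t\ge\theta$ implies $\phi_t\ge\theta/2$, while $R_t=P_u$ implies $\hat\phi_t=\phi_t$. Hence $|Z(v)-Z^*|\le\eta Z^*$.

*Step 2: the mean of $Z^*$.* Let $\mathcal E$ consist of all chains and reference rows. Fix $\mathcal E$, and condition on $\tau_v=p$ for some $p$ in the window. Then $\phi_0=\phi(p),\phi_1,\phi_2,\dots$ is a martingale. The ideal rule is a bounded stopping time, because $\hat\phi_t$ depends only on the bits revealed by step $t$. The expected score is therefore $\phi(p)$. Integrating over the windows and summing over the local games, we find that $\mathbb E[Z^*\mid\mathcal E]$ is a constant $\bar Z$ with

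$$(1-2\eta)SV\le\bar Z\le SV.$$

*Step 3: large scores.* Call a score *large* if it exceeds $U=8\,SV\sqrt{D/\lambda}$. Proposition 4 gives $U\ge2\phi_0$, and (3) gives $U\ge8\theta/\lambda$.

A large score at $t=1$ thus has $\phi_1>2\phi_0$. A large score at $t>1$ has $\phi_t>8\theta/\lambda>(4/\lambda)\phi_{t-1}$, because $\phi_{t-1}<2\theta$. In both cases the process is abrupt.

The score is the conditional probability, at the stopping time, of the event $A$ that $v$ is pivotal. Since $\lambda<p\le1/2$, Proposition 5 applies and yields

$$\mathbb E[\text{score}\cdot\mathbf 1[\text{large}]\mid\tau_v=p]=\Pr[A\text{ and large}\mid\tau_v=p]\le\eta\,\phi(p)+\gamma.$$

Write $Z^*=Z_{\rm large}+Z_{\rm small}$ according to whether the scores are large. Integrating over $p$, summing over at most $n$ local games and using (3), we obtain

$$\mathbb EZ_{\rm large}\le\eta\,SV+n\gamma\le2\eta\,SV.$$

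*Step 4: small scores.* Given $\mathcal E$, the variable $Z_{\rm small}$ is a sum of independent nonnegative terms, one for each trial row. Each term is at most $U/k\le\eta^2SV$. Hence

$$\operatorname{Var}(Z_{\rm small}\mid\mathcal E)\le\eta^2SV\cdot\bar Z\le\eta^2SV^2.$$

Steps 2 to 4 together give

$$\mathbb E|Z^*-SV|\le(SV-\bar Z)+\mathbb E\big|Z_{\rm small}-\mathbb E[Z_{\rm small}\mid\mathcal E]\big|+2\,\mathbb EZ_{\rm large}\le7\eta\,SV.$$

By Markov's inequality, $|Z^*-SV|\le35\eta\,SV$ with probability at least $4/5$, and in that case $Z^*\le2SV$. Combining this with Step 1, we have $|Z(v)-SV|\le37\eta\,SV\le\varepsilon\,SV$ with probability at least $3/4$. $\square$

**Proposition 7.** *Algorithm 2 can be implemented in expected time $\tilde O(\varepsilon^{-4}(n+m)\sqrt D)$.*

*Proof.* Consider one window of a local game with $d$ players. Only arrival times at most $2\lambda$ affect (5). The expected number of such entries in all rows is $4\lambda kd=\tilde O(\varepsilon^{-2}d\sqrt D)$. Generate only these entries, skipping the others with geometric random variables, and sort them by time.

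Store each chain by recording the step at which each player joins it. This takes $O(Kd)$ time for all chains. The expected total number of sets in the chains is $O(K^2\ell)=\tilde O(\varepsilon^{-2})$.

For each set $R_t$ of each chain, sweep through the sorted entries. During the sweep maintain:

- for each trial row, the weight of the members of $R_t$ that have arrived;
- for each reference row, the weight of the non-members that have arrived.

Keep the reference sums in a balanced search tree with subtree counts. Rows with no arrival so far need no storage beyond a single counter at the value 0. On reaching a trial entry $\tau_i>\lambda$ with $i\in R_1$, and before adding $w_i$ to its row, one range count in the tree gives $\hat\phi_t$.

A sweep takes logarithmic time per entry, and the sweeps produce every value $\hat\phi_t$ that the algorithm needs. Since the chains and rows are independent, the expected time for the window is $\tilde O(\varepsilon^{-4}d\sqrt D)$. There are $O(\ell)$ windows, and $\sum_u|P_u|=n+m$. $\square$

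**Theorem 2.** *On any directed or undirected network with positive weights and thresholds, an $\varepsilon$-approximation for $g_5$ can be computed, with probability at least $1-1/n$, in expected time*

$$\tilde O\big(\varepsilon^{-4}(n+m)\sqrt{\Delta+1}\big).$$

*Proof.* At each node take the median of $O(\log n)$ independent runs of Algorithm 2, and apply Propositions 6 and 7 with a union bound. $\square$

## 5. Limits of Further Speedups

We now ask whether Theorem 1 could be made exact, and whether Theorem 2 could be made near-linear. We state both answers as reductions, so that they do not depend on the status of any conjecture. In particular, we do not assume the Exponential Time Hypothesis, a refutation of which has been announced (OpenAI, 2026).

### 5.1 Games 3 and 4

In *Orthogonal Vectors* we are given two sets of $N$ Boolean vectors, here of dimension $z=\lceil\log^2N\rceil$. We must decide whether some vector of the first set is orthogonal to some vector of the second. To our knowledge, no $O(N^{2-\beta})$ algorithm with $\beta>0$ is known. The graph below adapts the diameter construction of Roditty and Vassilevska Williams (2013).

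**Theorem 3.** *Fix $0<\beta<\alpha<1$. Suppose that an $n^{-\alpha}$-approximation for $g_3$ with cutoff 2 can be computed in time $O(n^{1+\alpha-\beta})$ on undirected unweighted graphs with $\tilde O(n)$ edges. Then Orthogonal Vectors can be solved in time $O(N^{2-\beta})$, with the same probability of success.*

*Proof.* Let $s=\lfloor N^{2\alpha/(1+\alpha)}/20\rfloor$. Split both sets into blocks of $s$ vectors, repeating vectors if necessary. For each pair of blocks, one from each set, build a separate component with the following nodes:

- a clique of $z$ coordinate nodes and two hubs, one hub for each block;
- one node for each of the $2s$ vectors, adjacent to the hub of its block and to the coordinates where it equals 1;
- $2s$ further nodes, each adjacent to the whole clique.

A component has $h=4s+z+2$ nodes, and $h\le5s$ for large $N$. Two of its nodes are more than two steps apart exactly when they are orthogonal vectors from different blocks.

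Let $\delta(x)$ be the number of nodes in the component of $x$ that are more than two steps from $x$. By (1),

$$SV(x)=\sum_{y:\ \operatorname{dist}(x,y)\le2}\frac1{h-\delta(y)}.$$

If there is no orthogonal pair, every value is 1. Otherwise, choose $x$ maximizing $\delta=\delta(x)\ge1$. Its component has $h_0\ge h/2$ nodes $y$ with $\delta(y)=0$, and all of them are within two steps of $x$. Thus

$$SV(x)\le\frac{h_0}h+\frac{h-\delta-h_0}{h-\delta}=1-\frac{h_0\,\delta}{h(h-\delta)}\le1-\frac1{2h}.$$

A $1/(4h)$-approximation distinguishes the two cases.

The whole graph has $n=\lceil N/s\rceil^2h=\Theta(N^{2/(1+\alpha)})$ nodes and $\tilde O(n)$ edges. Since $n\ge N^2/s\ge N^{2/(1+\alpha)}$, we have $n^\alpha\ge20s\ge4h$, so the assumed accuracy suffices. The total time is $O(N^{2-2\beta/(1+\alpha)})=O(N^{2-\beta})$. $\square$

Taking $\alpha$ close to 1 shows that a truly subquadratic exact algorithm for sparse networks would give a truly subquadratic algorithm for Orthogonal Vectors. The same consequence would follow if $\varepsilon^{-2}$ in Theorem 1 were replaced by $\varepsilon^{-b}$ for any $b<1$.

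### 5.2 Game 5

In *3SUM* we must decide whether a set of $N$ integers has three distinct elements with sum zero. The first step below is a standard self-reduction (see Lincoln, Vassilevska Williams, Wang, & Williams, 2016).

**Theorem 4.** *Fix $\beta\ge0$. If a $\frac12$-approximation for $g_5$ on trees can be computed in time $\tilde O(n\Delta^\beta)$, then 3SUM can be solved in time $\tilde O(N^{(5+4\beta)/3})$, with the same probability of success.*

*Proof.* Let the integers lie in $[-H,H]$, where $H\ge1$ is an integer. Sort them and cut them into consecutive blocks of $s=\lceil N^{1/3}\rceil$, the last block possibly shorter.

A triple of blocks can supply a solution only if its minima sum to at most 0 and its maxima sum to at least 0. On each diagonal $\{(i+t,j+t,l+t)\}_t$ of block indices, at most one triple qualifies, and binary search finds it. Taking the union of the blocks in each qualifying triple gives $O(N^{4/3})$ instances with at most $3s$ integers each. If there are none, we answer no. Otherwise we repeat instances until their number $J$ satisfies $(3s+2)^4\le J=O(N^{4/3})$.

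Build a tree with root $v$ and one child $u$ for each instance, joined to $v$ by an edge of weight 1. For every integer $y$ of the instance, attach a leaf to $u$ by an edge of weight $5H+y$. Give each child of $v$ the threshold $15H+1$, and give all other nodes the threshold 1. By symmetry, $\psi_v(v)=1/(J+1)$.

The root is pivotal at a child $u$ exactly when its predecessors weigh $15H$. These predecessors cannot include $u$. Two leaves weigh at most $12H$, and four weigh at least $16H$. So the predecessors must be three leaves whose integers sum to zero.

If there is no solution, then $SV(v)=1/(J+1)$. If there is one, it lies in a local game with $d\le3s+2$ players and contributes

$$\frac{3!\,(d-4)!}{d!}\ge\frac6{d^4}\ge\frac6{J+1}.$$

Then $SV(v)\ge7/(J+1)$, and a $\frac12$-approximation distinguishes the cases. The tree has $O(N^{5/3})$ nodes and maximum degree $O(N^{4/3})$, which gives the time bound. $\square$

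Although 3SUM is now known to be truly subquadratic (Alman & Vassilevska Williams, 2026), the best exponent we know of is about 1.921 (arXiv:2612.10907). Any $\beta\le0.18$ would improve on it, and $\beta=0$ would lower it to $5/3$.

## 6. Conclusions and Future Work

For fixed relative accuracy, and under the assumptions of Section 3, all five games of Michalak et al. can now be evaluated at every node of a sparse network in truly subquadratic time. Four of them need only near-linear time. Our algorithms are randomized and approximate, and Theorem 3 gives conditional evidence that approximation is necessary for the distance-based games.

Three questions remain open. The exponent of $1/\varepsilon$ for $g_4$ lies, conditionally, between 1 and 2. The exponent $1/2$ of $\Delta$ for $g_5$ is not matched by Theorem 4. Finally, we have run no experiments. Algorithm 1 is simple enough to implement directly, whereas the logarithmic factors of Algorithm 2 would have to be reduced before it could compete in practice.
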